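# Truncated Linear Programs for the Optimal Stopping of Singular Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmes and Stockbridge showed that measures satisfying an adjoint equation on an algebra of test functions are the occupation measures of a stopped solution of a singular martingale problem. This paper imposes the equation only on polynomials of degree at most $M$, with time-dependent coefficients, in finitely many bounded functions of the state. The measures are still exactly the occupation measures of a stopped process, and the martingale property of these functions fails by only $O(1/M)$ in $L^1$, at almost every time and at the terminal time. This order is optimal. The generators need only be measurable, be integrable, and satisfy a convexity inequality implied by the positive maximum principle.

More is proved for possibly degenerate diffusions with Lipschitz coefficients and oblique reflection in a smooth bounded domain. For large discount rates and sufficiently regular costs, every feasible point of the truncated discounted linear program is within $O(\log M/M)$ of a stopping rule for the diffusion itself. This is optimal up to the logarithm, and smaller discount rates give a power of the bound. For polynomial data the same estimates hold for the semidefinite moment relaxations.

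**Key Words.** optimal stopping, singular processes, linear programming, martingale problem, occupation measure, oblique reflection, rate of convergence.

**MSC Classifications.** 60G40, 60J55, 90C05, 90C22.

## 1 Introduction

A basic example of a singular stochastic process is the solution of

$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)+m(X(t))\,d\xi(t), \tag{1}$$

where $W$ is a Brownian motion and the nondecreasing process $\xi$ keeps $X$ in a domain. The dynamics have two generators, $A$ for the motion in ordinary time and $B$ for the motion driven by $\xi$. For general pairs $(A,B)$, Helmes and Stockbridge [9, Theorem 2.4] recover a process and a stopping time from any three measures satisfying an adjoint equation. Optimal stopping thereby becomes a linear program (LP).

That theorem needs the equation to hold exactly on a whole algebra of functions. A computation keeps only the polynomials of some degree $M$, and the theorem then says nothing about the feasible points. The aim of this paper is a quantitative theorem which applies to them.

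Theorem 2.3 treats measurable, integrable generators satisfying a convexity inequality. It realizes each solution of the truncated equation by a stopped process having exactly the given occupation measures. The error in the martingale property has the optimal order $1/M$, and a residual in the equation adds to this error linearly. The same proof gives the exact theorem when nothing is truncated.

An approximate solution of a martingale problem need not be near an exact one. For (1), with Lipschitz coefficients and oblique reflection in a smooth bounded domain, Theorem 3.2 supplies this second step for the discounted problem. The error is $O((\log M/M)^\theta)$ for some $\theta\in(0,1]$, with $\theta=1$ for large discount rates. Neither ellipticity nor regularity of the value function is assumed.

Linear programming in stochastic control goes back to Manne [20], and Cho and Stockbridge [2] developed it for optimal stopping. The singular theory rests on Kurtz and Stockbridge [16]. Later representation theorems, all for the untruncated equation, appear in [3, 17, 18]. Convergence of finite approximations is studied in [10, 26].

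The closest quantitative results concern nonsingular dynamics. Korda, Henrion and Jones [13] obtain the rate $O(1/\log\log M)$ for moment relaxations of deterministic control problems. Schlosser, Tacchi and Lazarev [22] improve this to $O(1/\log M)$. They also give algebraic rates under further hypotheses, and for exit problems of nondegenerate diffusions. Both papers approximate the value function and then apply degree bounds for sums of squares; see [25] for optimal bounds of that kind. Here the feasible point itself is smoothed and turned into a process. When there are no dynamics, the order $1/M$ is the familiar one for measures with matching moments [12].

Section 2 proves the general theorem, Section 3 treats reflecting diffusions, and Section 4 gives lower bounds.

## 2 Stochastic Formulation and the Truncated LP

### 2.1 Formulation of the stopped martingale problem

Write $\mathcal M(S)$ and $\mathcal P(S)$ for the finite measures and the probability measures on $S$, and $\langle g,\mu\rangle=\int g\,d\mu$. Let $U_R$ be the closed ball of radius $R$ about $0$ in $\mathbb R^d$. Let $\Pi_M$ be the space of polynomials on $\mathbb R^d$ of degree at most $M$, and $T_n$ the $n$th Chebyshev polynomial.

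Let $E$ be a complete, separable metric space and $\nu_0\in\mathcal P(E)$. Let $\mathcal D$ be a linear space of bounded Borel functions containing $1$. The generators $A$ and $B$ map $\mathcal D$ linearly into the Borel functions on $E$, with $A1=B1=0$.

A *stopped system* consists of a filtration $\{\mathcal F_t\}$, a $\sigma$-field $\mathcal F_{0-}\subset\mathcal F_0$, and

- an $\mathcal F_{0-}$-measurable state $X(0-)$ with law $\nu_0$;
- a finite stopping time $\tau$ and a progressive $E$-valued process $X$ which is constant on $[\tau,\infty]$;
- a random measure $\Gamma$ on $\mathbb R^+\times E$ whose restriction to $[0,t]\times E$ is $\mathcal F_t$-measurable.

Its *occupation measures* on $\mathbb R^+\times E$ are

$$\mu_0(G)=\mathbb E\int_0^\tau I_G(s,X(s))\,ds,\qquad \mu_1(G)=\mathbb E\,\Gamma(G),\qquad \mu_2(G)=\mathbb P\big((\tau,X(\tau))\in G\big). \tag{2}$$

For $f\in\mathcal D$, or a vector of such functions, and $0\le t\le\infty$, put

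$$N^f(t)=f(X(t))-f(X(0-))-\int_0^{t\wedge\tau}Af(X(s))\,ds-\int_{[0,t]\times E}Bf\,d\Gamma. \tag{3}$$

A *centered martingale* is a uniformly integrable càdlàg martingale $N$ with $\mathbb E[N(0)\mid\mathcal F_{0-}]=0$. The stopped singular martingale problem asks that $N^f$ agree with a centered martingale. As in [9], the support of $\Gamma$ is not tied to the path of $X$.

### 2.2 Conditions on A and B

Fix $M\ge2$ and $F=(f_1,\dots,f_d):E\to U_1$.

**Condition 2.1**

*i) $p(F)\in\mathcal D$ for every $p\in\Pi_M$.*

*ii) If $p\in\Pi_M$ is convex on $U_1$, then $A[p(F)]\ge\nabla p(F)\cdot AF$ and $B[p(F)]\ge\nabla p(F)\cdot BF$.*

Part (ii) holds when $A$ and $B$ satisfy the positive maximum principle. Indeed, $p(F)-p(F(x))-\nabla p(F(x))\cdot(F-F(x))$ attains its minimum $0$ at $x$.

**Example 2.2** *Reflection and jumps from the boundary.*

Let $A$ be a diffusion operator, and let $Bf=m\cdot\nabla f$ or $Bf(x)=f(x+m(x))-f(x)$. Then (ii) follows from the chain rule and convexity, for arbitrary measurable coefficients.

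Let $\mu_0,\mu_1\in\mathcal M(\mathbb R^+\times E)$ and $\mu_2\in\mathcal P(\mathbb R^+\times E)$. Assume that $A[p(F)]\in L^1(\mu_0)$ and $B[p(F)]\in L^1(\mu_1)$ for $p\in\Pi_M$, and set

$$L=\langle|AF|,\mu_0\rangle+\langle|BF|,\mu_1\rangle .$$

A *test polynomial* $p(t,y)$ is a polynomial of degree at most $M$ in $y$ whose coefficients are bounded $C^1$ functions of $t$ with bounded derivatives. Its residual is

$$R(p)=\langle p(t,F),\mu_2\rangle-\langle p(0,F),\nu_0\rangle-\langle\partial_tp(t,F)+A[p(t,F)],\mu_0\rangle-\langle B[p(t,F)],\mu_1\rangle. \tag{4}$$

The adjoint equation of [9], truncated at degree $M$, is $R(p)=0$ for every test polynomial. It is the case $\varepsilon=0$ of the main theorem.

**Theorem 2.3** *Assume Condition 2.1, and let $\mu_0,\mu_1,\mu_2$ be as above. Suppose that, for some $\varepsilon\ge0$, every test polynomial satisfies*

$$|R(p)|\le\varepsilon\sup_{\mathbb R^+\times U_1}|\nabla_yp|. \tag{5}$$

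*Then there exist a stopped system with occupation measures $\mu_0,\mu_1,\mu_2$ and an $\mathbb R^d$-valued centered martingale $N$ such that*

$$\mathbb E\,|N^F(t)-N(t)|\le C\Big(\frac1M+\frac L{M^3}+\varepsilon\Big) \tag{6}$$

*for almost every $t$ and for $t=\infty$. The constant $C$ depends only on $d$.*

*Moreover, $\Gamma=\Gamma^\circ+\tilde\mu_1$, where $\Gamma^\circ$ is carried by $[0,\tau]\times E$ and $\tilde\mu_1$ is nonrandom. For every $t$, $|\int_{[0,t]\times E}BF\,d\tilde\mu_1|$ is at most the right side of (6).*

We first prove a representation lemma, which is used again in Section 3. It combines Echeverría's convexity argument [5] with Strassen's theorem [24].

**Lemma 2.4** *Let $S$ be a compact metric space. Let $g=(g_j)$ be a finite or countable family in $C(S)$ which separates points, and let $h=(h_j)$ be bounded Borel functions. Suppose $\pi\in\mathcal M(S)$ and $\nu,\nu'\in\mathcal P(S)$ satisfy*

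$$\langle\Psi(g),\nu'-\nu\rangle\ge\langle\nabla\Psi(g)\cdot h,\pi\rangle \tag{7}$$

*for every smooth convex function $\Psi$ of finitely many coordinates.*

*Then there exist a right-continuous filtration $\{\mathcal G_s\}$, a $\sigma$-field $\mathcal G_{0-}\subset\mathcal G_0$, a $\mathcal G_{0-}$-measurable $Y(0-)$ with law $\nu$, an integrable stopping time $\zeta$, and an adapted càdlàg process $Y$, constant on $[\zeta,\infty)$, with the following properties. The law of $Y(\zeta)$ is $\nu'$, and each process*

$$g_j(Y(s))-g_j(Y(0-))-\int_0^{s\wedge\zeta}h_j(Y(u))\,du \tag{8}$$

*is a centered martingale. The measure $\pi'=\mathbb E\int_0^\zeta\delta_{Y(s)}\,ds$ satisfies $\pi'\le\pi$ and $\langle h_j,\pi-\pi'\rangle=0$.*

*Proof.* Let $g^n,h^n$ denote the first $n$ coordinates. By (7) and convexity,

$$\langle\Psi(g^n),\nu+n\pi\rangle\le\langle\Psi(g^n-h^n/n),n\pi\rangle+\langle\Psi(g^n),\nu'\rangle .$$

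Strassen's theorem states that compactly supported measures of equal mass which are in convex order are the marginals of a martingale coupling. Disintegration lifts this coupling to sub-Markov kernels $P,P'$ on $S$ such that $P+P'$ is Markov and

$$(\nu+n\pi)P=n\pi,\qquad(\nu+n\pi)P'=\nu',\qquad P(g^n-h^n/n)+P'g^n=g^n\quad(\nu+n\pi)\text{-a.e.}$$

Start a chain $(Y_k)$ with law $\nu$, move it by $P+P'$, and freeze it after its first $P'$-step. Let $k_n$ be the number of $P$-steps. Induction on $i$ gives $\nu P+\dots+\nu P^i\le n\pi$, so $\mathbb Ek_n\le n\pi(S)$. The final law of the chain is then a probability measure dominated by $\nu'$, and hence equals $\nu'$. For $j\le n$, the sequence $g_j(Y_k)-n^{-1}\sum_{i=1}^{k\wedge k_n}h_j(Y_i)$ is a martingale.

Put $\zeta_n=k_n/n$, $Y^n(s)=Y_{\lceil ns\rceil}$ and $H^n(s)=\int_0^{s\wedge\zeta_n}h(Y^n(u))\,du$. The occupation measure of $Y^n$ up to $\zeta_n$ is at most $\pi$. Also, $g_j(Y^n)-H^n_j$ is within $\|h_j\|_\infty/n$ of a martingale.

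The space $S$ is compact, $\mathbb E\zeta_n\le\pi(S)$, and each $H_j^n$ is Lipschitz uniformly in $n$. Along a subsequence, therefore,

$$\big(\zeta_n,H^n,(Y^n(q))_{q\in\mathbb Q^+\cup\{\infty\}}\big)\Rightarrow\big(\zeta,H,(\tilde Y(q))_{q\in\mathbb Q^+\cup\{\infty\}}\big).$$

On the rationals, $g_j(\tilde Y)-H_j$ is a martingale for the filtration generated by $\tilde Y(q)$, $H(q)$ and $\zeta\wedge q$. Thus $Y(s)=\lim_{q\downarrow s}\tilde Y(q)$ exists and is càdlàg. Let $\{\mathcal G_s\}$ be the completed right-continuous filtration, $Y(0-)=\tilde Y(0)$ and $\mathcal G_{0-}=\sigma(\tilde Y(0))$. Then $g_j(Y)-g_j(Y(0-))-H_j$ is a centered martingale, since it is dominated by a multiple of $1+\zeta$. As $\tilde Y(q)=\tilde Y(\infty)$ on $\{q>\zeta\}$, the process $Y$ is constant from $\zeta$ on, with law $\nu'$.

It remains to identify $H$. Put $s_l=\lfloor ls\rfloor/l$. Orthogonality of martingale increments gives

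$$\mathbb E\int_0^t|g_j(Y^n(s))-g_j(Y^n(s_l))|^2\,ds\le C_{j,t}(l^{-1}+n^{-2}).$$

The corresponding integral for $Y(s)$ and $\tilde Y(s_l)$ is at most $C_{j,t}/l$. The $g_j$ generate the topology of $S$. Hence, for $\varphi\in C(S)$, the integral $\int_0^{t\wedge\zeta_n}\varphi(Y^n)\,ds$ converges in law to $\int_0^{t\wedge\zeta}\varphi(Y)\,ds$, jointly with the variables above. It follows that $\pi'\le\pi$.

All the occupation measures are dominated by $\pi$, so approximation in $L^1(\pi)$ extends this convergence to $\varphi=h_j$. This proves (8).

Finally, (8) gives $\langle g_j,\nu'-\nu\rangle=\langle h_j,\pi'\rangle$. Inequality (7) with linear $\Psi$ gives the same identity for $\pi$. □

*Proof of Theorem 2.3.* We smooth the measures with a polynomial kernel and apply Lemma 2.4. The resulting process runs on a clock which counts both ordinary and singular time, as in [16]. We then return to ordinary time. The addition of a nonrandom measure to $\Gamma$ follows [17].

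*Step 1: the kernel.* Let $q=2d+2$ and $n=\lfloor M/(2q)\rfloor$. Consider the Jackson-type kernel

$$k(z)=c_M\big(T_{2n+1}(|z|/4)/|z|\big)^q\in\Pi_M,\qquad\int_{U_4}k=1.$$

On $[0,1]$ we have $|T_{2n+1}(u)|=|\sin((2n+1)\arcsin u)|\le\min\{1,(2n+1)u\}$. For $u\le1/(2n+1)$ this quantity is at least $(2n+1)u/2$. Integration gives $c_M\le CM^{d-q}$ and

$$\int_{U_4}|z|k(z)\,dz\le C/M,\qquad k(z)\le CM^{-3}\quad\text{for }1\le|z|\le4 .$$

Fix a smooth radial function $\chi$ with $0\le\chi\le1$, equal to $1$ on $U_2$ and supported in the interior of $U_3$. For $z\in U_1$, let $K(z,dy)$ be $k(y-z)\chi(y)\,dy$, completed to a probability measure by an atom at $0$. The atom has mass at most $CM^{-3}$, and

$$K\varphi(z)=\varphi(0)+\int k(y-z)\chi(y)\big(\varphi(y)-\varphi(0)\big)\,dy$$

belongs to $\Pi_M$.

Let $\varphi$ be smooth and convex on $U_3$, with $|\nabla\varphi|\le1$. Differentiate the last formula and integrate by parts. Terms containing a derivative of $\chi$ involve only points with $|y-z|\ge1$. Therefore, on $U_1$,

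$$\int|y-z|\,K(z,dy)\le\frac CM,\qquad|\nabla K\varphi-K\nabla\varphi|\le\frac C{M^3},\qquad D^2K\varphi\ge-\frac{2C_1}{M^3}\,\mathrm{Id}. \tag{9}$$

*Step 2: an inequality for the smoothed measures.* Put $\hat\mu_i(dt,dx,dy)=\mu_i(dt,dx)K(F(x),dy)$, and define $\hat\nu_0$ from $\delta_0\times\nu_0$ in the same way. Let $S=[0,\infty]\times U_3$. Let $\mathcal K$ be the cone of smooth functions of $(e^{-t},y)\in[0,1]\times U_3$ which are convex in $y$. For $\varphi\in\mathcal K$ set

$$I(\varphi)=\langle\varphi,\hat\mu_2-\hat\nu_0\rangle-\langle\partial_t\varphi+\nabla_y\varphi\cdot AF,\hat\mu_0\rangle-\langle\nabla_y\varphi\cdot BF,\hat\mu_1\rangle .$$

Suppose $|\nabla_y\varphi|\le1$. By (9), the test polynomial $p(t,z)=K[\varphi(t,\cdot)](z)+C_1M^{-3}|z|^2$ is convex on $U_1$, and its gradient is bounded by $C$. Also $\partial_tp=K\partial_t\varphi$. Hence (5), Condition 2.1(ii) and (9) give

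$$-C\varepsilon\le R(p)\le I(\varphi)+C(1+L)M^{-3}.$$

By homogeneity, $I(\varphi)\ge-\delta\|\nabla_y\varphi\|_\infty$ on $\mathcal K$, where $\delta=C((1+L)M^{-3}+\varepsilon)$.

The $\mathbb R^d$-valued measures on $S$ of total variation at most $\delta$ form a weak* compact convex set. The minimax theorem therefore provides one of them, $w$, such that $I(\varphi)\ge\int\nabla_y\varphi\cdot dw$ for all $\varphi\in\mathcal K$.

Let $\pi$ be the sum of $|w|$ and the $(t,y)$-marginal of $(1+|AF|)\hat\mu_0+(1+|BF|)\hat\mu_1$. Write $w=v\pi$ and $\hat\mu_i=\pi(dt,dy)\,\eta_i(t,y;dx)$ for $i=0,1$. The functions

$$\alpha=\eta_0(E),\qquad h=\langle AF,\eta_0\rangle+\langle BF,\eta_1\rangle+v$$

may be taken bounded, with $0\le\alpha\le1$ and $\alpha=0$ at $t=\infty$. Let $\nu,\nu'$ be the $(t,y)$-marginals of $\hat\nu_0,\hat\mu_2$. Then

$$\langle\varphi,\nu'-\nu\rangle\ge\langle\alpha\,\partial_t\varphi+h\cdot\nabla_y\varphi,\pi\rangle,\qquad\varphi\in\mathcal K. \tag{10}$$

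*Step 3: the auxiliary process.* By (10), Lemma 2.4 applies to the functions $(e^{-t},e^{-2t},y)$ with drifts $(-\alpha e^{-t},-2\alpha e^{-2t},h)$. Denote the process by $(T,Y)$ and put $\Lambda(s)=\int_0^{s\wedge\zeta}\alpha(T,Y)\,du$. Integration by parts shows that $e^{\Lambda-T}$ and its square are martingales of mean $1$. Thus $T=\Lambda$.

Let $\pi''=\pi-\pi'$. The lemma gives $\langle\alpha e^{-t},\pi''\rangle=0$, so $\alpha=0$ almost everywhere for $\pi''$. For $\varphi=e^{-jt}y_i$, both $\varphi$ and $-\varphi$ lie in $\mathcal K$, so (10) is an equality. Integration by parts in (8) gives the same equality with $\pi'$ in place of $\pi$. Hence $\langle e^{-jt}h,\pi''\rangle=0$ for all integers $j\ge0$, and the time marginal of $h\pi''$ vanishes. If $\tilde\mu_1$ denotes the $(t,x)$-marginal of $\pi''\eta_1$, then

$$\int_{[0,t]\times E}BF\,d\tilde\mu_1=-\int_{[0,t]\times U_3}v\,d\pi'',\qquad0\le t\le\infty. \tag{11}$$

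*Step 4: ordinary time.* Put $\tau=\Lambda(\zeta)$ and $\kappa(t)=\zeta\wedge\inf\{s:\Lambda(s)>t\}$. Let $\mathcal F_t=\mathcal G_{\kappa(t)}$ and $\mathcal F_{0-}=\mathcal G_{0-}$. Since $\{\tau\le t\}=\{\kappa(t)=\zeta\}$, $\tau$ is a stopping time. Define

$$\Gamma^\circ(dt,dx)=\int_0^\zeta\delta_{T(s)}(dt)\,\eta_1(T(s),Y(s);dx)\,ds,$$

$$N(t)=Y(\kappa(t))-Y(0-)-\int_0^{\kappa(t)}h(T,Y)\,ds .$$

The measure $\Gamma=\Gamma^\circ+\tilde\mu_1$ is adapted and has mean $\mu_1$. By optional sampling, $N$ is a centered martingale.

Adjoin a sequence of independent uniform variables to $\mathcal F_{0-}$ and to the filtration. Use two of them to choose $X(0-)$ and $X(\tau)$ so that $(0,X(0-),Y(0-))$ has law $\hat\nu_0$ and $(\tau,X(\tau),Y(\zeta))$ has law $\hat\mu_2$. Call the others $\vartheta_0,\vartheta_1,\dots$.

Choose a Borel map $\Phi$ such that $\Phi(t,y,\vartheta_0)$ has law $\eta_0(t,y;\cdot)/\alpha(t,y)$ wherever $\alpha>0$. For an integer $l$ to be fixed below, set

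$$X(t)=\Phi\big(t,Y(\kappa(t)),\vartheta_{\lfloor lt\rfloor}\big),\qquad t<\tau .$$

Since $\alpha\pi'=\alpha\pi$, the substitution $t=\Lambda(s)$ shows that $(t,X(t),Y(\kappa(t)))$ has occupation measure $\hat\mu_0$ up to $\tau$. Thus (2) holds.

Let $\bar a(t)$ be the conditional mean of $AF(X(t))$ given $(T,Y,\zeta)$. By (11),

$$\begin{aligned}N^F(t)-N(t)={}&\big[F(X(t))-Y(\kappa(t))\big]-\big[F(X(0-))-Y(0-)\big]\\&+\int_0^{\kappa(t)}v(T,Y)\,ds+\int_{[0,t]\times U_3}v\,d\pi''\\&+\int_0^{t\wedge\tau}\big(\bar a(u)-AF(X(u))\big)\,du .\end{aligned} \tag{12}$$

By (9), the second bracket has $L^1$ norm at most $C/M$. The same holds for the first bracket on $\{\tau\le t\}$. For every Borel set $J$, (9) also gives

$$\int_J\mathbb E\big[|F(X(t))-Y(\kappa(t))|;\,\tau>t\big]\,dt\le\frac CM\int_J\mathbb P(\tau>t)\,dt .$$

This bounds the rest of the first bracket for almost every $t$. The two terms containing $v$ have total $L^1$ norm at most $\langle|v|,\pi\rangle\le\delta$.

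For the last term, split $AF$ according to whether $|AF|\le c$. Given $(T,Y,\zeta)$, different intervals $[i/l,(i+1)/l)$ make independent centered contributions. The $L^1$ norm of this term is therefore at most

$$c\,(\mathbb E\tau/l)^{1/2}+2\langle|AF|\,I_{\{|AF|>c\}},\mu_0\rangle .$$

Choose $c$ and then $l$ to make this at most $1/M$. This proves (6). The bound for $\tilde\mu_1$ follows from (11). □

The same argument recovers the exact theorem.

**Corollary 2.5** *Let $f_1,f_2,\dots\in\mathcal D$ separate points. Suppose that, for every $M$, each finite subfamily, scaled to take values in $U_1$, satisfies the hypotheses of Theorem 2.3 with $\varepsilon=0$. Then there is a stopped system with occupation measures $\mu_0,\mu_1,\mu_2$ for which each $N^{f_j}(t)$ agrees a.s. with a centered martingale, for almost every $t$ and for $t=\infty$.*

*Proof.* Scale the $f_j$ so that

$$\sum_j\big(\|f_j\|_\infty+\|Af_j\|_{L^1(\mu_0)}+\|Bf_j\|_{L^1(\mu_1)}\big)\le1 .$$

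Then $F=(f_j)$ maps $E$ into a compact subset of $\ell^2$. Use this set in place of $U_3$, and take $K(z,\cdot)=\delta_z$ and $w=0$.

On a cube, a smooth convex function is a $C^1$ limit of convex polynomials: approximate it in $C^2$ and add a small quadratic. Thus (10) holds for the functions used in Step 3, and Steps 3 and 4 apply. Since $F$ is injective, the conditional laws in Step 4 are point masses. Every term in (12) then vanishes at the stated times. □

**Remark 2.6** Under the separability condition of [9], dominated convergence extends the corollary to all $f\in\mathcal D$. This gives [9, Theorem 2.4] with the following necessary adjustments.

- Condition 2.1(ii) is not listed in [9], but it follows from the pre-generator hypothesis of the theorem of [16] used there. It cannot be dropped. For $Af(x)=f(x)-f(1-x)$ on $\{0,1\}$, the uniform law solves the stationary adjoint equation. Yet $e^{-2t}(1-2X(t))$ has decreasing modulus and cannot be a martingale.
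- The state $X(0-)$ and the closed interval in (3) account for singular jumps at $0$ and at $\tau$.
- The measure $\tilde\mu_1$ may charge times after $\tau$, because $\mu_1$ is unconstrained when $B=0$.
- Exceptional times occur, for example, for uniform motion on a circle with one point removed.

Finally, consider the LP which minimizes $\sum_i\langle c_i,\mu_i\rangle$ subject to $R(p)=0$ for all test polynomials. By Theorem 2.3, each feasible point comes from a stopped system satisfying (6) with $\varepsilon=0$. The objective equals the expected cost of that system, simultaneously for all Borel costs $c_0,c_1,c_2$ which are bounded below.

## 3 Reflecting Diffusions

### 3.1 Discounting and LP formulation

We now consider (1), with $a=\sigma\sigma^T$, $Af=\frac12a:D^2f+b\cdot\nabla f$ and $Bf=m\cdot\nabla f$.

**Condition 3.1**

*i) The functions $\rho:\mathbb R^d\to\mathbb R$ and $m:\mathbb R^d\to\mathbb R^d$ are smooth. The set $E=\{\rho\ge0\}$ is nonempty and lies in the open unit ball, and $m\cdot\nabla\rho>0$ on $\partial E=\{\rho=0\}$.*

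*ii) The vector $b$ and the $d\times d$ matrix $\sigma$ are locally Lipschitz.*

Equation (1) then has a unique strong solution in $E$, with $\xi$ continuous and increasing only when $X\in\partial E$ [4, 19]. A *stopping rule* is such a solution, on a filtered space for which $W$ is a Brownian motion, together with a stopping time $\tau\le\infty$. For $\lambda>0$ its discounted measures are given by

$$\begin{aligned}\langle c,\mu_0^\tau\rangle&=\mathbb E\int_0^\tau e^{-\lambda t}c(X(t))\,dt,\\ \langle c,\mu_1^\tau\rangle&=\mathbb E\int_0^\tau e^{-\lambda t}c(X(t))\,d\xi(t),\\ \langle c,\mu_2^\tau\rangle&=\mathbb E\big[e^{-\lambda\tau}c(X(\tau));\,\tau<\infty\big].\end{aligned}$$

If $X(0)$ has law $\nu_0$, Itô's formula shows that the functionals $\ell_i=\langle\cdot,\mu_i^\tau\rangle$ satisfy

$$\ell_2(p)-\langle p,\nu_0\rangle=\ell_0(Ap-\lambda p)+\ell_1(Bp) \tag{13}$$

for $p\in C^2$. We consider two truncations of (13).

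**LP$_M$.** The variables are measures $\ell_0,\ell_2\in\mathcal M(E)$ and $\ell_1\in\mathcal M(\partial E)$. Equation (13) is imposed for $p\in\Pi_M$. The costs $c_0,c_2$ are Lipschitz and $c_1$ is $C^3$, all on $U_4$.

**SDP$_M$.** Here $b,\sigma,m,\rho$ and the costs are polynomials. The variables are linear functionals $\ell_i$ on $\Pi_M$ which are nonnegative on its elements of the forms $q^2$, $(1-|x|^2)q^2$ and $\rho q^2$. In addition, $\ell_1$ vanishes on multiples of $\rho$. Equation (13) is imposed when $p,Ap,Bp\in\Pi_M$. This is a finite-dimensional semidefinite program, and its variables need not be measures.

**Theorem 3.2** *Assume Condition 3.1. There is $\lambda_0>0$, depending only on $b,\sigma,m,\rho$, with the following property. Let $\lambda>0$ and $\theta\in(0,1]$ satisfy $\theta\lambda_0<\lambda$, and let $M\ge M_0$. For each $\nu_0\in\mathcal P(E)$ and each feasible point of LP$_M$ or SDP$_M$, there is a stopping rule with initial law $\nu_0$ such that*

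$$|\ell_i(c_i)-\langle c_i,\mu_i^\tau\rangle|\le C\Big(\frac{\log M}M\Big)^\theta,\qquad i=0,1,2. \tag{14}$$

*The rule does not depend on the costs. The constants $C$ and $M_0$ do not depend on $\nu_0$ or on the feasible point. For LP$_M$ they are uniform over costs with bounded Lipschitz norms ($c_0,c_2$) and bounded $C^3$ norm ($c_1$).*

The proof passes through an exact adjoint equation with perturbed coefficients, in the spirit of Krylov's shaking of coefficients [15].

An *$r$-perturbed solution* consists of measures $\pi_0,\pi_1,\pi_2\in\mathcal M(U_4)$ and $\pi_3\in\mathcal P(U_4)$, Borel vector fields $\bar b,\bar m$, and a Borel $d\times2d$ matrix field $\bar\sigma$, such that

- $|\bar b-b|$, $|\bar m-m|$ and $|\bar\sigma-(\sigma,0)|$ are at most $r$ on $U_4$;
- $\pi_0$ is carried by $\{\rho\ge-r\}$ and $\pi_1$ by $\{|\rho|\le r\}$;
- the generators $\bar A,\bar B$ with these coefficients satisfy

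$$\langle\varphi,\pi_2-\pi_3\rangle=\langle\bar A\varphi-\lambda\varphi,\pi_0\rangle+\langle\bar B\varphi,\pi_1\rangle,\qquad\varphi\in C^2. \tag{15}$$

For small $r$, the choices $\varphi=1$ and $\varphi=\rho$ show that the masses of these measures are uniformly bounded. We write $\mathcal W_1$ for the Wasserstein distance of order one.

### 3.2 Smoothing a feasible point

We use a needle polynomial [14]. Squared kernels appear in static polynomial optimization in [6, 8], and averaging the coefficients against a kernel is a device used in [7].

**Lemma 3.3** *For large $M$, each feasible point of LP$_M$ or SDP$_M$ yields an $r$-perturbed solution with $r\le C\log M/M$ such that*

$$\mathcal W_1(\nu_0,\pi_3)\le r,\qquad|\langle c_i,\pi_i\rangle-\ell_i(c_i)|\le Cr,\quad i=0,1,2.$$

*Proof.* Put $\ell_3=\langle\cdot,\nu_0\rangle$, and let $\ell$ denote any of $\ell_0,\dots,\ell_3$. Below, $g$ is a Lipschitz function when $\ell$ is a measure, and a fixed polynomial otherwise.

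*Step 1: positivity.* For measures, pointwise inequalities suffice. For SDP$_M$ we need certificates in the cone $\mathcal Q$ generated by the polynomials $q^2$ and $(1-|x|^2)q^2$. This cone is stable under multiplication by squares. We use three facts.

(a) For a polynomial $G$, we have $C-G^2\in\mathcal Q$, where $C$ and the degree of the certificate are bounded in terms of the degree and coefficients of $G$. For monomials this follows from $1-x_i^2\in\mathcal Q$ and $1-u^2v^2=(1-u^2)+u^2(1-v^2)$. Lagrange's identity gives the general case.

(b) Uniformly in $y\in U_3$, we have $C_g|x-y|^2-(g(x)-g(y))^2\in\mathcal Q$. To see this, write $g(x)-g(y)=\sum_i(x_i-y_i)G_i(x,y)$ and use Lagrange's identity and (a).

(c) If a univariate polynomial $P$ is nonnegative on $[0,25]$ and $y\in U_3$, then $P(|x-y|^2)\in\mathcal Q$. If $P\ge0$ on $[0,1]$, then $P(|x|^2)\in\mathcal Q$. Both certificates have degree at most $2\deg P$. Indeed, by the Markov–Lukács theorem [23], a polynomial which is nonnegative on $[0,s_0]$ is a sum of terms $u^2$, $su^2$, $(s_0-s)u^2$ and $s(s_0-s)u^2$ of no larger degree. Moreover,

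$$25-|x-y|^2=2(1-|x|^2)+|x+y|^2+23-2|y|^2 .$$

All certificates used below have degree at most $M/2+O(1)$, so $\ell$ is nonnegative on them for large $M$.

Taking $p=1$ in (13) bounds $\ell_0(1)$ and $\ell_2(1)$. By (a) and the Cauchy–Schwarz inequality, $|\ell(g)|\le C_g\ell(1)$. Fix a polynomial $p$ close enough to $\rho$ in $C^1$ that $Bp>c>0$ on $\partial E$. Then $c\,\ell_1(1)\le\ell_1(Bp)\le C$. For SDP$_M$ the first inequality uses Putinar's theorem [23]: a polynomial which is positive on $U_1\cap\{\rho=0\}$ is an element of $\mathcal Q$ plus a multiple of $\rho$. Thus all four masses are bounded.

*Step 2: localization.* Let $r=C_0\log M/M$ and $n=\lfloor M/8\rfloor$. In this proof we use the kernel

$$k(z)=c_M\,T_n\big(1+(r^2-|z|^2)/25\big)^2,\qquad\int_{U_5}k=1 .$$

The Chebyshev factor has modulus at most $1$ for $r\le|z|\le5$. It is at least $\frac12e^{cnr}$ for $|z|\le r/2$. So $c_M\le Cr^{-d}e^{-2cnr}\le r^5$ if $C_0$ is large enough.

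For $y\in U_3$ put $\ell^y(g)=\ell(k(y-\cdot)g)$ and $w(y)=\ell^y(1)$. Since $k$ is a square, $\ell^y$ satisfies the Cauchy–Schwarz inequality. We have $(|z|^2-r^2)k(z)\le25r^5$ on $U_5$, so (b) and (c) give

$$\ell^y\big((g-g(y))^2\big)\le C_g\big(r^2w(y)+r^5\big). \tag{16}$$

Let $G=\{y\in U_3:w(y)\ge r^3\}$. It follows from (16) that

$$|\ell^y(g)-g(y)w(y)|\le C_g\,r\,w(y)\ \text{ on }G,\qquad|\ell^y(g)|\le C_g\,r^3\ \text{ on }U_3\setminus G. \tag{17}$$

Now $\ell^y(\rho)\ge0$, with equality when $\ell=\ell_1$. Hence $\rho\ge-Cr$ on $G$, and $|\rho|\le Cr$ there when $\ell=\ell_1$. In particular, $G\subset U_1$ for large $M$.

*Step 3: the perturbed equation.* Let $\omega$ be a fixed even mollifier rescaled to $U_r$. For $\ell=\ell_i$, let $\pi_i$ have density $\omega*(I_Gw)$, and define the average

$$[g]=\frac{\omega*\big(I_G\,\ell^{\,\cdot}(g)\big)}{\omega*(I_Gw)} .$$

Where the denominator vanishes, put $[g]=g$. For each $y$, the functional $g\mapsto[g](y)$ is normalized and nonnegative on squares. By (16), $[(g-g(y))^2](y)\le C_gr^2$.

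Using $\ell_0$ for the first two averages and $\ell_1$ for the third, set

$$\bar b=[b],\qquad\bar\sigma=\Big([\sigma],\ \big([a]-[\sigma][\sigma]^T\big)^{1/2}\Big),\qquad\bar m=[m].$$

The square root exists by Cauchy–Schwarz, and $\bar\sigma\bar\sigma^T=[a]$. In the Frobenius norm,

$$|\bar\sigma(y)-(\sigma(y),0)|^2=\big[|\sigma-\sigma(y)|^2\big](y)\le Cr^2 .$$

Thus the conditions on the coefficients and supports hold with $Cr$ in place of $r$.

With $\chi$ as in Section 2, apply (13) to

$$p(x)=\int k(y-x)\,\chi(y)\,(\omega*\varphi)(y)\,dy,$$

which has degree at most $M/2$. Derivatives of $p$ pass to $\chi\,(\omega*\varphi)$. The integrals in $y$ over the sets $G$ are exactly the terms of (15). By (17), the remaining integrals are at most $Cr^3\cdot r^{-2}\sup_{U_4}|\varphi|$.

So (15) holds up to a signed measure on $U_4$ of total variation at most $Cr$. Absorbing its two Jordan components into $\pi_2$ and $\pi_3$ makes (15) exact.

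*Step 4: the costs.* The function $J(x)=\int k(y-x)\chi(y)\,dy$ is a polynomial in $|x|^2$, and $0\le1-J\le Cr^5$ on $U_1$. By (c) and the identity $4g=(g+1)^2-(g-1)^2$, we have $|\ell(g(1-J))|\le C_gr^5$. Also $\int_Gw\le\ell(J)\le\ell(1)$. Hence (17) gives

$$\langle g,\pi_i\rangle=\int\chi(y)\,\ell_i^y(g)\,dy+O(r)=\ell_i(gJ)+O(r)=\ell_i(g)+O(r).$$

In particular, $\pi_3$ has mass $1+O(r)$. Divide all four measures by this mass. For $i=3$ the estimate is uniform over $g$ of bounded Lipschitz norm, so $\mathcal W_1(\nu_0,\pi_3)\le Cr$. Replacing $r$ by a constant multiple completes the proof. □

### 3.3 Comparison with the reflecting diffusion

The perturbed process may be pushed when it is inside $E$, and it may leave $E$. To compare it with $X$ we use the exponential weight of Lions and Sznitman [19], together with a distance which ignores differences of size $r$ in the normal coordinate.

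**Lemma 3.4** *There is $\lambda_0>0$, depending only on $b,\sigma,m,\rho$, with the following property. Let $\theta\in(0,1]$ satisfy $\theta\lambda_0<\lambda$, and let $r$ be small. For each $r$-perturbed solution and each $\nu\in\mathcal P(E)$ with $\mathcal W_1(\nu,\pi_3)\le r$, there is a stopping rule with initial law $\nu$ such that*

$$|\langle c_i,\pi_i-\mu_i^\tau\rangle|\le Cr^\theta,\qquad i=0,1,2,$$

*for all Lipschitz $c_0,c_2$ and all $c_1\in C^3$. The constant $C$ depends on the costs only through their norms.*

*Proof. Step 1: the perturbed process.* Put $\pi=\pi_0+\pi_1$ and $\alpha=d\pi_0/d\pi$, with $\alpha=1$ outside $\{|\rho|\le r\}$. Let $\mathcal L=\alpha\bar A+(1-\alpha)\bar B$.

Adjoin an isolated point $\dagger$ to $U_4$. Let $(g_j)$ list the monomials, including $1$, and put $h_j=\mathcal Lg_j-\lambda\alpha g_j$. Extend these functions by $0$ at $\dagger$. For convex $\Psi$,

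$$\mathcal L\Psi(g)+\lambda\alpha\big(\Psi(0)-\Psi(g)\big)\ge\nabla\Psi(g)\cdot h .$$

So (15) implies (7), with initial law $\pi_3$ and final law $\pi_2+\lambda\pi_0(U_4)\delta_\dagger$. Let $Y,\zeta,\pi'$ be given by Lemma 2.4, and put $\Lambda(s)=\int_0^{s\wedge\zeta}\alpha(Y)\,du$.

The monomial $1$ gives $\alpha\pi'=\pi_0$. The martingales for $g_j$ and $g_j^2$ give $Y(0)=Y(0-)$. Since $\pi'\le\pi$ and $Y$ is right-continuous, $Y(s)\ne\dagger$ and $\rho(Y(s))\ge-r$ for $s<\zeta$.

We next replace killing by discounting. Let $\zeta'=\zeta\wedge\inf\{s:e^{-\lambda\Lambda(s)}=r\}$. The process $e^{\lambda\Lambda}I_{\{Y\ne\dagger\}}$, stopped at $\zeta'$, is a bounded martingale starting at $1$. Let its terminal value be the density of a new probability $\tilde{\mathbb P}$.

By integration by parts, $\varphi(Y)-\int\mathcal L\varphi(Y)\,ds$ is a $\tilde{\mathbb P}$-martingale up to $\zeta'$ for every polynomial $\varphi$, and hence for every $\varphi\in C^2$. This identifies the characteristics of $Y$ [11, Theorem II.2.42]. In particular $Y$ is continuous. On an extension of the space there is a Brownian motion $\beta=(\beta^1,\beta^2)$ in $\mathbb R^{2d}$ such that

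$$dY=\big(\alpha\bar b+(1-\alpha)\bar m\big)(Y)\,ds+\big(\sqrt\alpha\,\bar\sigma\big)(Y)\,d\beta,\qquad s\le\zeta'.$$

Under the original probability, the density martingale gives $\mathbb P(\zeta'<\zeta)\le r$. The martingale for the monomial $1$ then gives $\lambda\,\mathbb E[\Lambda(\zeta)-\Lambda(\zeta')]\le r$. Hence, for bounded $c$,

$$\begin{aligned}\langle c,\pi_0\rangle&=\tilde{\mathbb E}\int_0^{\zeta'}e^{-\lambda\Lambda}c(Y)\,d\Lambda+O(r),\\ \langle c,\pi_2\rangle&=\tilde{\mathbb E}\big[e^{-\lambda\Lambda(\zeta')}c(Y(\zeta'))\big]+O(r).\end{aligned} \tag{18}$$

*Step 2: the stopping rule.* Work under $\tilde{\mathbb P}$. Continue $\Lambda$ at unit rate after $\zeta'$, and let $\kappa$ be its right-continuous inverse. By Lévy's theorem,

$$W(t)=\int_0^{\kappa(t)}\sqrt{\Lambda'(s)}\,d\beta^1(s)$$

is a Brownian motion for $\{\mathcal G_{\kappa(t)}\}$. The time $\tau=\Lambda(\zeta')$ is a stopping time of this filtration.

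Using an independent uniform variable adjoined to $\mathcal G_0$, choose $X(0)$ with law $\nu$ and $\tilde{\mathbb E}|X(0)-Y(0)|\le r$. Solve (1) with this $W$. On the $s$-clock, $X\circ\Lambda$ has drift $\alpha b$, noise $\sqrt\alpha\,\sigma\,d\beta^1$ and reflection term $m\,d(\xi\circ\Lambda)$, up to $\zeta'$.

*Step 3: the comparison function.* Choose a smooth field $\hat m$ equal to $m/(m\cdot\nabla\rho)$ near $\partial E$. Choose an even $C^2$ function $H$ with $0\le H''\le2$, such that $H=0$ on $[-r,r]$ and $H''=2$ outside $[-2r,2r]$. For $x\in E$ and $y\in U_4$ put

$$u=\rho(x)-\rho(y),\qquad z=x-y-u\,\hat m(x),\qquad q=\big(r^2+|z|^2+H(u)\big)^{1/2},$$

$$\psi(x,y)=e^{-C_2(\rho(x)+\rho(y))}\,q .$$

Since $|u|\le2r+\sqrt{H(u)}$ and $H(u)\le u^2$, the quantity $q$ is comparable to $r+|x-y|$, uniformly in $r$. As a function of $(z,u)$, it has bounded gradient and Hessian $O(1/q)$.

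Suppose $x\in\partial E$ and $\rho(y)\ge-r$. Differentiate in $x$ along $\hat m(x)$. The derivative of $u$ is $1$, and that of $z$ is $O(|u|)=O(q)$. Since $u\le r$, we have $H'(u)\le0$. So the derivative of $q$ is at most $Cq$, and that of $\psi$ is at most $(C-C_2)\psi$.

Suppose instead that $|\rho(y)|\le r$. Differentiate in $y$ along the vector

$$\bar m(y)/\big(\bar m(y)\cdot\nabla\rho(y)\big)=\hat m(x)+O(q),$$

whose denominator is bounded below for small $r$. The derivative of $u$ is $-1$, and that of $z$ is $O(q)$. Since $u\ge-r$, we have $H'(u)\ge0$. Again the derivative of $\psi$ is at most $(C-C_2)\psi$.

Fix $C_2\ge C$. Then neither the reflection of $X$ nor the drift $(1-\alpha)\bar m$ of $Y$ increases $\psi$.

Now consider the remaining terms of Itô's formula, per unit of $\Lambda$. The functions $u$ and $z$ are smooth and vanish on the diagonal. Their drift and diffusion coefficients therefore vanish when $y=x$ and the two processes have the same coefficients. By the Lipschitz bounds, these drift and diffusion coefficients are $O(r+|x-y|)=O(q)$.

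The bounds on the derivatives of $q$ now show that its drift and diffusion coefficients are $O(q)$. Hence the drift of $\psi$ is at most $\lambda_0\psi$, where $\lambda_0$ depends only on $b,\sigma,m,\rho$.

Thus $e^{-\lambda_0\Lambda}\psi(X\circ\Lambda,Y)$, stopped at $\zeta'$, is a nonnegative supermartingale. So is its $\theta$th power. Since $\psi$ is bounded, $|x-y|\le C\psi^\theta$. It follows that

$$\tilde{\mathbb E}\Big[e^{-\theta\lambda_0(t\wedge\tau)}\,\big|X(t\wedge\tau)-Y(\kappa(t)\wedge\zeta')\big|\Big]\le Cr^\theta,\qquad0\le t\le\infty .$$

Together with (18), the case $t=\infty$ proves the estimate for $i=2$. Integration against $e^{-(\lambda-\theta\lambda_0)t}\,dt$ proves it for $i=0$.

*Step 4: the singular cost.* Choose $f\in C^3$ equal to $c_1\rho/(m\cdot\nabla\rho)$ near $\partial E$. Then $Bf=c_1$ on $\partial E$, and $\bar Bf=c_1+O(r)$ on $\{|\rho|\le r\}$. Also $Af$ is Lipschitz and $\bar Af=Af+O(r)$. Subtracting (13) for the stopping rule from (15) gives

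$$\langle c_1,\pi_1-\mu_1^\tau\rangle=\langle f,\pi_2-\mu_2^\tau\rangle-\langle f,\pi_3-\nu\rangle-\langle Af-\lambda f,\pi_0-\mu_0^\tau\rangle+O(r).$$

The right side is $O(r^\theta)$. □

Theorem 3.2 follows by applying Lemma 3.4, with $\nu=\nu_0$, to the perturbed solution of Lemma 3.3.

### 3.4 The optimal value

Let $V(\nu_0)$ be the infimum of $\sum_i\langle c_i,\mu_i^\tau\rangle$ over stopping rules. Let $V_M(\nu_0)$ be the infimum of $\sum_i\ell_i(c_i)$ in LP$_M$ or SDP$_M$.

**Theorem 3.5** *Under the hypotheses of Theorem 3.2, uniformly in $\nu_0$,*

$$0\le V(\nu_0)-V_M(\nu_0)\le C\Big(\frac{\log M}M\Big)^\theta .$$

*If $v(x)=V(\delta_x)$ is Lipschitz on $E$, the bound holds with $\theta=1$, whatever the value of $\lambda>0$.*

*Proof.* Every stopping rule gives a feasible point, so the first claim follows from Theorem 3.2.

For the second claim we use the dynamic programming principle for optimal stopping [21]. It states that $v\le c_2$, that $V(\nu_0)=\langle v,\nu_0\rangle$, and that

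$$e^{-\lambda t}v(X(t))+\int_0^te^{-\lambda s}\big(c_0(X)\,ds+c_1(X)\,d\xi\big)$$

is a submartingale. Integrate $e^{-\lambda_0t}$ against this submartingale. For any rule with initial law $\nu$, the measures discounted at rate $\lambda+\lambda_0$ then satisfy

$$\langle v,\nu\rangle\le\langle c_0+\lambda_0v,\mu_0^\tau\rangle+\langle c_1,\mu_1^\tau\rangle+\langle c_2,\mu_2^\tau\rangle. \tag{19}$$

Given a feasible point, take $(\pi_i)$ from Lemma 3.3. The measures $(\pi_0,\pi_1,\pi_2,\pi_3+\lambda_0\pi_0)$ satisfy (15) at rate $\lambda+\lambda_0$. Divide them by the mass of the last one, which lies in $[1,1+\lambda_0/\lambda]$. The resulting initial law is within $\mathcal W_1$-distance $Cr$ of $\mathcal P(E)$.

Extend $v$ to a Lipschitz function on $U_4$. Lemma 3.4 now applies with $\theta=1$, and (19) gives

$$\langle v,\pi_3+\lambda_0\pi_0\rangle\le\sum_{i=0}^2\langle c_i,\pi_i\rangle+\lambda_0\langle v,\pi_0\rangle+Cr .$$

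Cancelling $\lambda_0\langle v,\pi_0\rangle$ yields $V(\nu_0)\le\sum_i\ell_i(c_i)+Cr$. □

## 4 Lower Bounds

Bernstein [1] proved that the uniform distance from $|x|$ to $\Pi_M$ on $[-1,1]$ is at least $c/M$. By scaling and the Hahn–Banach theorem, there are $\nu^+,\nu^-\in\mathcal P([-\frac12,\frac12])$ which agree on $\Pi_M$ and satisfy

$$\langle|x|,\nu^+-\nu^-\rangle\ge c/M. \tag{20}$$

**Proposition 4.1** *The term $1/M$ in (6) cannot be replaced by $o(1/M)$, even when $d=1$ and $L=\varepsilon=0$.*

*Proof.* Take $E=[-\frac12,\frac12]$, $A=B=0$ and $F(x)=x$. Let $\nu_0=\nu^+$, $\mu_0=\mu_1=0$ and $\mu_2=\delta_0\times\nu^-$. Then $R(p)=0$ for every test polynomial.

Any stopped system with these measures has $\tau=0$ and $N^F(t)=X(\tau)-X(0-)$. For any centered martingale $N$, Jensen's inequality gives

$$\mathbb E|X(0-)|\le\mathbb E|X(0-)+N(t)|\le\mathbb E|X(\tau)|+\mathbb E|N^F(t)-N(t)| .$$

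By (20), the last term is at least $c/M$. □

**Proposition 4.2** *Let $\lambda>0$.*

*i) There are fixed polynomial data, with Lipschitz value function, for which $\sup_{\nu_0}(V(\nu_0)-V_M(\nu_0))\ge c/M$ for both LP$_M$ and SDP$_M$.*

*ii) Assume Condition 3.1 and fix $\nu_0$. Suppose the measure $\mu_0^\infty$ of the rule $\tau=\infty$ is not singular with respect to Lebesgue measure. Let $c_1=0$ and $c_2=2/\lambda$. For each $M$ there is a $1$-Lipschitz cost $c_0$, with $0\le c_0\le2$ on $E$, such that $V(\nu_0)-V_M(\nu_0)\ge c/M$ for LP$_M$. The constant $c>0$ does not depend on $M$.*

*Proof.* (i) Take $\rho=\frac14-x^2$, $m=-x$, $b=\sigma=0$, $c_0=c_1=0$ and $c_2=x$. Then $v(x)=(x-|x|)/2$. Let $\nu_0=\nu^-$ and $\ell_1=0$. Let $\ell_2$ and $\lambda\ell_0$ be the restrictions of $\nu^+$ to $\{x<0\}$ and $\{x\ge0\}$. This point is feasible for both programs. By (20), its cost is

$$\langle v,\nu^+\rangle\le V(\nu_0)-c/(2M).$$

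(ii) By the Richter–Tchakaloff theorem [23], the integrals of $n$ functions against a finite measure can be reproduced by a measure with at most $n$ atoms. So there is $\ell_0\in\mathcal M(E)$, with at most $(M+1)^d$ atoms, which agrees with $\mu_0^\infty$ on $\{Ap-\lambda p:p\in\Pi_M\}$. The point $(\ell_0,\mu_1^\infty,0)$ is feasible. Let $c_0$ be the distance to the atoms. Then $V_M(\nu_0)=0$.

Since $c_0\le\lambda c_2$, it is optimal never to stop, and $V(\nu_0)=\langle c_0,\mu_0^\infty\rangle$. The measure $\mu_0^\infty$ dominates a positive multiple of Lebesgue measure on some set of positive volume. For a small fixed $c'$, the balls of radius $c'/M$ about the atoms cover at most half of that set. Hence $V(\nu_0)\ge c/M$. □

Thus Theorem 2.3 has the exact order in $M$. When $\theta=1$, Theorems 3.2 and 3.5 are optimal up to the factor $\log M$, and we do not know whether that factor is needed. The further relaxation to the Hausdorff polytope used in the computations of [9] is not covered by these theorems.
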